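\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ws}{w_\star}
\newcommand{\qs}{{q^\star}}
\newcommand{\Erob}{E^{h}_{\mathrm{rob}}}
\newcommand{\Ebnd}{E^{h}_{\mathrm{bnd}}}
\newcommand{\Eopt}{\mathcal{E}_{\mathrm{opt}}}
\newcommand{\Eeq}{\mathcal{E}_{\mathrm{eq}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
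\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the Unavoidability of Consistent Adversarial Attacks\\ in High-Dimensional Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much of a classifier's vulnerability to attacks that respect the ground truth could be removed by a better learning algorithm? Vilucchio, Zdeborov\'a and Loureiro computed the high-dimensional limit of this vulnerability for linear robust empirical risk minimization, against attacks that leave the target score exactly unchanged. We extend their characterization to approximate score invariance and to label preservation. Our main result then gives the exact limit of the smallest error attainable by any learning rule with any classifier, linear or not. It holds in both their well-specified and their latent variable model, for every $\ell^q$ attack with $1<q\le\infty$. For Euclidean attacks the optimum is a two-dimensional Gaussian integral minimized over one scalar. The results show that beyond an explicit attack strength every linear classifier through the origin is strictly suboptimal, that the optimal label-preserving error for Euclidean attacks stays bounded away from zero as the sample ratio grows, and that overparameterization never increases the optimal error.
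\end{abstract}

\section{Introduction}

A perturbation that changes a model's prediction exposes a failure of the model only if the correct answer has not changed too. Such perturbations are called \emph{consistent} \citep{raghunathan,donhauser}. Recently, \citet{vzl} studied them for Gaussian data with a number of samples proportional to the dimension. Their main theorems give the limiting consistent errors of the linear classifier obtained by robust empirical risk minimization (ERM), in a well-specified model and in a latent variable model of overparameterization.

These theorems have two restrictions. First, the attack must preserve the target \emph{score} exactly. This gives only a lower bound on the vulnerability to attacks that preserve the \emph{label}, and the authors propose approximate score invariance as a further problem. Second, the theorems describe one family of estimators. The authors argue that consistent attacks are irreducible, since no estimator aligns perfectly with the target. That argument concerns linear classifiers and does not determine the irreducible error. A consistent attack has to be coordinated with the target weights, so a nonlinear classifier might hope to recognize it and undo it.

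We remove both restrictions. The optimal clean error in this regime is known \citep{barbier}, and so is the optimal unconstrained robust error for Gaussian mixtures \citep{bhagoji}. In those problems the unknown parameter can be averaged out under its posterior. Here this is not possible, because the set of allowed attacks depends on the parameter. Appendix~\ref{app:related} discusses related works further.

Our \textbf{main contributions} are the following.
\begin{enumerate}
\item We obtain the limiting errors of linear classifiers for a family of constraints that includes exact score invariance, approximate score invariance, label preservation and no constraint (Theorem~\ref{thm:linear}). Exact invariance gives back the error formulas of \citet{vzl}.
\item For every such constraint, we find the limit of the optimal error over all learning rules and all classifiers (Theorem~\ref{thm:main}). For Euclidean attacks, and for rotation-equivariant rules under any $\ell^q$ attack, it is attained by a posterior mean direction with a tuned offset.
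\item We deduce a sharp transition in the optimal offset, an exact floor for the label-preserving error, the strict suboptimality of equivariant rules when $q\ne2$, and monotonicity in the number of features (Sections~\ref{sec:conseq} and~\ref{sec:over}).
\end{enumerate}

\paragraph{Notations}
We fix $q\in(1,\infty]$ and define $\qs$ by $1/q+1/\qs=1$. For $v\in\RR^d$, $\|v\|$ is the Euclidean norm, $v_{1:k}$ consists of the first $k$ coordinates, and $|v|_q=d^{1/2-1/q}\|v\|_{\ell^q}$. The norms $|\cdot|_q$ and $|\cdot|_\qs$ are dual. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. The standard normal density and c.d.f.\ are $\phi$ and $\Phi$. We write $\kappa_\pm=\max(\pm\kappa,0)$ and set $\infty\cdot0=0$. Limits of random quantities are in probability.

\section{Consistent Perturbations With a Tolerance}

We use the two models of \citet{vzl}, rescaled so that all coordinates have unit variance.

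\begin{assumption}[Data distribution]\label{asm:data}
The target $\ws$ is uniform on the unit sphere of $\RR^d$. Given $\ws$, the $n$ training samples and the test sample are independent copies of $(x,y)$, where
\[
S=\ip{\ws}{z},\qquad y=\sign(S+\zeta),\qquad x=b\,(z_{1:k}+\sqrt\nu\,\xi),\qquad b=(1+\nu)^{-1/2}.
\]
Here $z\sim\cN(0,I_d)$, $\xi\sim\cN(0,I_k)$ and $\zeta$ are independent. The noise $\zeta$ is zero (noiseless link), or centered Gaussian or logistic with a fixed scale.
\begin{itemize}
\item In the \emph{well-specified model}, $k=d$ and $\nu=0$.
\item In the \emph{latent variable model} with $p$ features, $k=\min(p,d)$ and $\nu=\min(d/p,1)$. There are $p-k$ further features, which are independent standard Gaussians.
\end{itemize}
We let $d\to\infty$ with $\alpha=n/d>0$, $\omega=k/d>0$ and $\nu$ fixed, ignoring rounding.
\end{assumption}

An attack replaces $z$ by $z+\delta$, and hence $x$ by $x+b\delta_{1:k}$. Its strength $\varepsilon>0$ is fixed, and is the rescaled radius $\tilde\varepsilon$ of \citet{vzl}.

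\begin{definition}[Consistent errors]\label{def:errors}
A \emph{tolerance} is a Borel function $h:\RR\to[0,\infty]$. Put $\bar h=\sup h$ and $I(s)=[-h(s),\bar h]$. A perturbation $\delta$ is \emph{$h$-consistent} if
\[
|\delta|_q\le\varepsilon\qquad\text{and}\qquad y\ip{\ws}{\delta}\in I(yS).
\]
The \emph{robust error} $\Erob$ of a classifier $\hat y$ is the probability, over the test sample, that $\hat y(x+b\delta_{1:k})\ne y$ for some $h$-consistent $\delta$. The \emph{boundary error} $\Ebnd$ is the probability that this happens and $\hat y(x)=y$.
\end{definition}

\begin{remark}
The tolerance $h\equiv0$ gives the metrics of \citet{vzl}. A constant $h\equiv\eta$ gives approximate score invariance, and $h\equiv\infty$ gives the usual robust error. With the noiseless link, $h(s)=s_+$ gives $y\ip{\ws}{z+\delta}\ge0$, which is label preservation.
\end{remark}

\begin{definition}[Learning rules]
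A \emph{rule} is a measurable, possibly randomized, map from training sets to Borel classifiers. The adversary sees the classifier that is output. A rule is \emph{equivariant} if, for every orthogonal $k\times k$ matrix $O$, the classifier trained on $(Ox_i,y_i)_{i\le n}$ has the law of $x\mapsto\hat y(O^\top x)$, where $\hat y$ is trained on $(x_i,y_i)_{i\le n}$.
\end{definition}

Equivariant rules include ridge-penalized robust ERM with Euclidean training attacks, rotation-invariant kernel methods, and fully connected networks trained by gradient descent from an i.i.d.\ Gaussian initialization.

\section{Consistent Attacks on Linear Classifiers}

Let $\hat\theta$ be a unit weight vector computed from the training set. We consider the classifier that predicts $+1$ when the inner product of $\hat\theta$ with the features exceeds an offset $t\in\RR$. The gradient of this inner product with respect to $z$ is $\hat v=b(\hat\theta_{1:k},0)\in\RR^d$.

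\begin{theorem}[Consistent metrics for every tolerance]\label{thm:linear}
Suppose that the empirical law of $(\sqrt d\,\hat v_j,\sqrt d\,w_{\star j})_{j\le d}$ converges, in the Wasserstein distance of order $\max(2,\qs)$, to the law of a pair $(V,W)$ with $\varrho=\EE[VW]\in(-1,1)$. Define
\begin{equation}\label{eq:A}
\cA(\eta)=\inf_{\kappa\in\RR}\big\{\varepsilon\|V-\kappa W\|_\qs+\eta\kappa_++\bar h\kappa_-\big\}.
\end{equation}
Let $U,S$ be jointly Gaussian, each standard, with correlation $\varrho$, and let $y=\sign(S+\zeta)$. Then
\begin{align}
\Erob&\to\cR(t):=\PP\big[\,y(U-t)<\cA(h(yS))\,\big],\label{eq:R}\\
\Ebnd&\to\PP\big[\,0<y(U-t)<\cA(h(yS))\,\big].\notag
\end{align}
\end{theorem}

The proof (Appendix~\ref{app:linear}) dualizes the constraint, as \citet{vzl} do for $h\equiv0$. It does not use the prior on $\ws$. The limiting law of robust ERM is the subject of \citet{geometry} and \citet{vzl}. For equivariant rules, Lemma~\ref{lem:coord} reduces the hypothesis to convergence of norms and overlaps.

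\begin{remark}[Closed forms]\label{rmk:closed}
Take an equivariant linear rule in the well-specified model, with $\ip{\hat\theta}{\ws}\to\varrho\in[0,1)$. Then $(V,W)$ is Gaussian. Put $\varepsilon_q=\varepsilon\|N\|_\qs$ with $N\sim\cN(0,1)$. The norm term in \eqref{eq:A} is $\varepsilon_q\sqrt{1-2\kappa\varrho+\kappa^2}$, so
\begin{equation}\label{eq:Aclosed}
\cA(\eta)=\varrho\,\eta_0+\sqrt{1-\varrho^2}\sqrt{\varepsilon_q^2-\eta_0^2},\qquad \eta_0=\min(\eta,\varrho\,\varepsilon_q).
\end{equation}
For $h\equiv0$ and $t=0$ this is the well-specified theorem of \citet{vzl}, in whose notation $\varrho=m/\sqrt\tau$. For label preservation with the noiseless link,
\begin{equation}\label{eq:label}
\cR(0)=\Phi(\varepsilon_q)-\Big(\frac12-\frac{\arccos\varrho}{\pi}\Big)e^{-\varepsilon_q^2/2}.
\end{equation}
As $\varrho\to1$ the score-invariant error vanishes, but \eqref{eq:label} does not.
\end{remark}

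\section{The Optimal Consistent Error}

We now minimize over the rule. Only $\Erob$ is of interest here, since a constant classifier has $\Ebnd=0$.

\subsection{High-Dimensional Asymptotics}

Let $G,N\sim\cN(0,1)$ and $B\sim\mathrm{Bernoulli}(\omega)$ be independent of each other and of $\zeta$. Let $H(r)$ be the conditional entropy, in nats, of $\sign(\sqrt r\,G+\sqrt{1-r}\,N+\zeta)$ given $G$. Put $\beta=b\sqrt\omega$ and
\begin{equation}\label{eq:Q}
Q=\operatorname*{arg\,max}_{r\in[0,1)}\Big\{\frac{r+\ln(1-r)}2-\frac\alpha\omega H(\beta^2r)\Big\},\qquad \rho=\beta\sqrt Q.
\end{equation}
Lemma~\ref{lem:post} shows that the maximizer is unique and lies in $(0,1)$. It is the Bayes overlap of \citet{barbier} for the \emph{reference model}
\begin{equation}\label{eq:ref}
\vartheta\sim\cN(0,I_k/k),\qquad x\sim\cN(0,I_k),\qquad y=\sign\big(\beta\ip{\vartheta}{x}+\sqrt{1-\beta^2}\,N+\zeta\big).
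\end{equation}
Let $\bar\vartheta$ be the posterior mean of this model, evaluated on our training set, and let $e=\bar\vartheta/\|\bar\vartheta\|$. If $\bar\vartheta=0$, take $e=x_1/\|x_1\|$.

A \emph{feature map} is a finite family $f=(f_1,\dots,f_m)$ of piecewise polynomials, with finitely many pieces, such that $\EE[f(G)f(G)^\top]=I_m$. The simplest is $\mathrm{id}(G)=G$. Define
\begin{gather*}
W=B\sqrt Q\,G+\sqrt{1-BQ}\,N,\qquad V_f=b\,\omega^{-1/2}Bf(G),\\
C_f=\big\{(\EE[gV_f],\EE[gW]):\|g\|_q\le\varepsilon\big\}\subset\RR^m\times\RR,
\end{gather*}
where $g$ ranges over functions of $(B,G,N)$. The set $C_f$ is compact, convex and symmetric.

Let $(X,S)$ be jointly Gaussian with $X\sim\cN(0,I_m)$, $S\sim\cN(0,1)$ and $\EE[XS]=\rho\,\EE[Gf(G)]$, and let $y=\sign(S+\zeta)$. Write $\ell_{+1}(a)=1-a$ and $\ell_{-1}(a)=a$. For continuous $F:\RR^m\to[0,1]$, set
\begin{equation}\label{eq:E}
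\cE(f,F)=\EE\max\big\{\ell_y(F(X+yu)):(u,s)\in C_f,\ s\in I(yS)\big\}.
\end{equation}
From now on, $\cA$ and $\cR$ denote \eqref{eq:A} and \eqref{eq:R} for the pair $(V_{\mathrm{id}},W)$, which has $\varrho=\rho$. Finally, let
\[
\Eopt=\inf_{f,F}\cE(f,F),\qquad \Eeq=\inf_{t\in\RR}\cR(t).
\]

\begin{theorem}[Optimal consistent error]\label{thm:main}
Under Assumption~\ref{asm:data}, the following hold for every $q\in(1,\infty]$ and every tolerance $h$. Expectations are over the target, the training set and the randomness of the rule.
\begin{enumerate}
\item[(a)] $\displaystyle\lim_{d\to\infty}\ \inf_{\text{all rules}}\EE\,\Erob=\Eopt$.
\item[(b)] $\displaystyle\lim_{d\to\infty}\ \inf_{\text{equivariant rules}}\EE\,\Erob=\Eeq$. The rule $\sign(\ip ex-t)$ has limiting error $\cR(t)$.
\item[(c)] If $q=2$, then $\Eopt=\Eeq$, and
\[
\cA(\eta)=\rho\,\eta_0+\sqrt{b^2-\rho^2}\sqrt{\varepsilon^2-\eta_0^2},\qquad\eta_0=\min(\eta,\rho\varepsilon/b).
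\]
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:post}--\ref{app:main}. For the lower bound we split an attack into a part that can be predicted from the training set and a remainder. The remainder has norm of order one, and it is needed to make the attack consistent. We show that it has asymptotically no effect on the average output of any classifier. This leaves a problem in a fixed number of dimensions, which we solve in cases (b) and (c).

\begin{remark}[Reading the formula]
The variables $G$ and $W$ represent typical coordinates of $\sqrt k\,e$ and $\sqrt d\,\ws$, and $B$ records whether the coordinate is observed. The pair $(f,F)$ describes the classifier that thresholds $F\big(k^{-1/2}\sum_jf(\sqrt k\,e_j)x_j\big)$ at a uniformly random level. The set $C_f$ lists the joint shifts of these statistics and of the target score that the adversary can produce. In the well-specified model with $q=2$, the expected error of $\sign(\ip ex-t)$ is the same for every $\ws$. Hence $\Eopt$ is then also the minimax error over deterministic targets.
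\end{remark}

\subsection{Consequences for the Well-Specified Model}\label{sec:conseq}

In this subsection the model is well specified and the link is noiseless, so that $\rho=\sqrt Q$. The proofs are in Appendix~\ref{app:conseq}. We begin with the metric of \citet{vzl}.

\begin{corollary}[Transition in the optimal offset]\label{cor:offset}
Let $h\equiv0$. If
\begin{equation}\label{eq:transition}
\varepsilon_q(1-Q)\,\Phi(\varepsilon_q\sqrt Q)\le\sqrt Q\,\phi(\varepsilon_q\sqrt Q),
\end{equation}
then $t=0$ is the unique minimizer of $\cR$. Otherwise there are exactly two minimizers $\pm t^\star\ne0$. If \eqref{eq:transition} fails and $q=2$, then every sequence of rules with outputs of the form $\sign\ip{\hat\theta}{x}$ satisfies $\liminf\EE\,\Erob>\Eopt$.
\end{corollary}

Thus, against a strong adversary, the best offset favors one class even though the problem is symmetric. No choice of loss, penalty or training attack then makes robust ERM without an offset optimal.

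\begin{corollary}[Floor for label-preserving attacks]\label{cor:floor}
Let $h(s)=s_+$. Then $\Eeq\ge\Phi(\varepsilon_q)-\frac12$ for every $\alpha$, and $\Eeq\to\Phi(\varepsilon_q)-\frac12$ as $\alpha\to\infty$. For $h\equiv0$, in contrast, $\Eeq\to0$ as $\alpha\to\infty$.
\end{corollary}

For $q=2$ this floor applies to every rule, although the target itself has zero label-preserving error. At $\varepsilon=1$ the floor is about $0.341$, while \eqref{eq:label} tends to about $0.538$ as $\varrho\to1$.

The next result shows that part (c) of Theorem~\ref{thm:main} holds for no other exponent.

\begin{corollary}[Non-Euclidean attacks]\label{cor:gap}
If $h\equiv0$ and $q\ne2$, then $\Eopt<\Eeq$ for all $\alpha,\varepsilon>0$.
\end{corollary}

\subsection{The Role of Overparameterization}\label{sec:over}

In the latent variable model, the number of features enters Theorem~\ref{thm:main} only through $b$ and $\omega$. For example, with $q=2$, $h\equiv0$ and $\gamma=d/p\le1$, we have
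\[
\rho^2=\frac{Q}{1+\gamma},\qquad \Eopt=\inf_t\PP\bigg[y(U-t)<\varepsilon\sqrt{\frac{1-Q}{1+\gamma}}\bigg].
\]

\begin{proposition}[More features never hurt]\label{prop:mono}
For fixed $n,d,q,\varepsilon$ and $h$, the infimum of $\EE\,\Erob$ over all rules is non-increasing in $p$, and is at least its value in the well-specified model. The same therefore holds for $\Eopt$ as a function of $p/d$.
\end{proposition}

\citet{vzl} report a regime in which the consistent robust error of robust ERM increases with $p$. By Proposition~\ref{prop:mono}, any such increase is a property of the estimator.

\section{Conclusions}

We extended the exact asymptotics of consistent attacks from score invariance to general tolerances, and from linear robust ERM to the optimum over all learning rules. Against Euclidean attacks, nonlinear classifiers gain nothing over a halfspace, provided that its offset is tuned. Score invariance and label preservation lead to different conclusions: in the noiseless well-specified model, a large sample ratio removes the first error but not the second.

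\paragraph{Limitations and future work.}
The lower bounds use Gaussian covariates and a uniformly distributed target. For $q\ne2$, the value $\Eopt$ is given by a dimension-free variational problem that we do not solve in closed form. It would be interesting to describe its minimizers, and to treat sparse targets and anisotropic covariates.

\appendix

\section{Further Related Works}\label{app:related}

\paragraph{Exact Asymptotics:}
The unconstrained robust error of linear adversarial training was characterized by \citet{taheri}, \citet{js}, \citet{tanner} and \citet{geometry}. The overlap \eqref{eq:Q} is due to \citet{barbier}, and we use their theorem as an input.

\paragraph{Adversarial Robustness:}
For Gaussian mixtures, \citet{schmidt} and \citet{dan} prove lower bounds for all learning rules. \citet{bhagoji} find the exact optimum under a Gaussian prior on the mean. Optimal robust classifiers for known Gaussian or univariate distributions are studied by \citet{pydi} and \citet{dobriban}. In these works the attack set does not depend on the unknown parameter. The passage between sets and $[0,1]$-valued classifiers through level sets is standard; see \citet{bungert}.

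\paragraph{Consistent Attacks:}
The models and the metrics with $h\equiv0$ are those of \citet{vzl}. A class-preserving error for linear classifiers under Mahalanobis attacks is considered by \citet{tanner}, so we claim no novelty for the Euclidean label-preserving case of Theorem~\ref{thm:linear}. \citet{gilmer} and \citet{diochnos} use concentration of measure to bound the related error-region risk of arbitrary classifiers in terms of their clean error. At a fixed attack strength such bounds vanish with the clean error, unlike the floor in Corollary~\ref{cor:floor}.

\section{Proofs of the Results in the Main Text}

We first treat linear classifiers. We then describe what the training set reveals about the target, show that the rest is invisible to any classifier, and prove Theorem~\ref{thm:main} and its consequences.

\subsection{Linear classifiers}\label{app:linear}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
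Condition on $(\hat\theta,\ws)$. The model field $U$ and the score $S$ are standard Gaussians with correlation $\ip{\hat v}{\ws}\to\varrho$. Write the attack as $-y\delta$ and put $\eta=h(yS)$. The largest possible decrease of the margin $y(U-t)$ is
\begin{align}
\cA_d(\eta)&=\max\big\{\ip{\hat v}{\delta}:|\delta|_q\le\varepsilon,\ -\bar h\le\ip{\ws}{\delta}\le\eta\big\}\label{eq:primal}\\
&=\inf_\kappa\big\{\varepsilon|\hat v-\kappa\ws|_\qs+\eta\kappa_++\bar h\kappa_-\big\}.\notag
\end{align}
The second equality is the minimax theorem on the compact ball $|\delta|_q\le\varepsilon$. Up to a null set, an attack succeeds exactly when $y(U-t)<\cA_d(\eta)$.

The function $\kappa\mapsto|\hat v-\kappa\ws|_\qs$ converges locally uniformly to $\|V-\kappa W\|_\qs$. It is at least $|\kappa||\ws|_\qs-|\hat v|_\qs$, and $\|W\|_\qs>0$. Comparing with $\kappa=0$, we can restrict the infimum to a compact set independent of $\eta$, with probability tending to one. Hence $\cA_d\to\cA$ uniformly. The law of $(U,S)$ converges in total variation, and in the limit $U$ has a bounded density given $(S,y)$. Both limits follow.
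\end{proof}

\begin{lemma}[Coordinates of invariant vectors]\label{lem:coord}
Let $Y$ be a random matrix with $k$ rows and a fixed number of columns. Suppose that $OY$ has the law of $Y$ for every orthogonal $O$, and that $Y^\top Y\to\Gamma$ as $k\to\infty$. Then the empirical law of the rows of $\sqrt k\,Y$ converges to $\cN(0,\Gamma)$ in every Wasserstein distance of finite order.
\end{lemma}

\begin{proof}
The matrix $Y$ has the law of $Z(Z^\top Z)^{-1/2}(Y^\top Y)^{1/2}$, where $Z$ is an independent standard Gaussian matrix of the same size. Apply the law of large numbers to the rows of $Z$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:label}]
By \eqref{eq:Aclosed}, $\cR(0)$ is the error in the plane of a classifier at angle $\theta=\arccos\varrho$ from the target, under Euclidean attacks of radius $\varepsilon_q$. A point with $S>0$ is vulnerable when it is within $\varepsilon_q$ of the wedge $\{S\ge0,U\le0\}$. These points form three pieces: the wedge, a half-strip along its side $U=0$, and a circular sector of angle $\pi/2-\theta$. Their Gaussian masses are
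\[
\frac{\theta}{2\pi},\qquad\frac12\Big(\Phi(\varepsilon_q)-\frac12\Big),\qquad\frac{\pi/2-\theta}{2\pi}\big(1-e^{-\varepsilon_q^2/2}\big).
\]
Twice their sum is \eqref{eq:label}.
\end{proof}

\subsection{What the training set reveals}\label{app:post}

The $p-k$ pure-noise features, including those of the test sample, are independent of everything else and are not moved by the attack. For the expected error we may therefore count them as internal randomness of the rule, and regard classifiers as functions on $\RR^k$.

Let $\cD$ be the $\sigma$-field generated by the training set and this randomness. A prime on a random vector denotes a conditionally independent copy given $\cD$.

\begin{definition}[Hidden vectors]
A uniformly bounded sequence of random vectors $r\in\RR^k$ is \emph{hidden} if $\ip{r}{r'}\to0$.
\end{definition}

If $r$ is hidden, then $\ip ra\to0$ for every uniformly bounded $a$ that is conditionally independent of $r$ given $\cD$. In particular this holds for $\cD$-measurable $a$. Indeed, with $\Sigma=\EE[rr^\top\mid\cD]$,
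\[
\EE\ip ra^2\le\sup\|a\|^2\;\EE\|\Sigma\|_F,\qquad \EE\|\Sigma\|_F^2=\EE\ip r{r'}^2 .
\]
Write $w^\circ=w_{\star,1:k}/\|w_{\star,1:k}\|$.

\begin{lemma}[Posterior decomposition]\label{lem:post}
The maximizer in \eqref{eq:Q} is unique and lies in $(0,1)$. The vector $w^\circ-\sqrt Q\,e$ is hidden.
\end{lemma}

\begin{proof}
Let $\PP_0$ be the law of the reference model \eqref{eq:ref} with $n$ samples. We use the following case of \citet[Theorem~2; see also Eqs.~(3)--(7)]{barbier}. For almost every $\alpha$, the maximizer $Q$ in \eqref{eq:Q} is unique, and a posterior sample $\vartheta'$ satisfies $|\ip{\vartheta}{\vartheta'}|\to Q$ under $\PP_0$. To match their potential with \eqref{eq:Q}, note that the sample ratio is $\alpha/\omega$, the channel term is $-H(\beta^2r)$, and the Gaussian prior contributes
\[
\inf_{\hat r\ge0}\tfrac12\big(\hat r-\ln(1+\hat r)-r\hat r\big)=\tfrac12\big(r+\ln(1-r)\big).
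\]
Call these values of $\alpha$ regular.

\emph{Step 1: Concentration in the reference model.}
Each likelihood factor is the c.d.f.\ of a log-concave law, evaluated at a linear function of $\vartheta$, and so is log-concave. The posterior and all its exponential tilts thus have log-concave densities with respect to $\cN(0,I_k/k)$. Any such law has covariance at most $I_k/k$ \citep{bl}. Integrating this bound on the Hessian of the log-Laplace transform gives
\begin{equation}\label{eq:subg}
\EE_0\big[\exp\ip{a}{\vartheta-\bar\vartheta}\mid\cD\big]\le\exp\big(\|a\|^2/2k\big),\qquad a\in\RR^k.
\end{equation}
In particular $\ip{\vartheta}{\vartheta'}-\|\bar\vartheta\|^2\to0$, so $\|\bar\vartheta\|\to\sqrt Q$ for regular $\alpha$.

\emph{Step 2: All values of $\alpha$.}
Let $\pi_n$ be the posterior after $n$ samples, with mean $\bar\vartheta_n$. By \eqref{eq:subg} and the variational formula for relative entropy,
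\[
\|\bar\vartheta_{n+1}-\bar\vartheta_n\|^2\le\frac2k\KL(\pi_{n+1}\|\pi_n).
\]
The expected divergence is the conditional mutual information between $\vartheta$ and one binary label, so it is at most $\ln2$. Martingale increments are orthogonal, and therefore $\EE_0\|\bar\vartheta_{n_1}-\bar\vartheta_{n_2}\|^2\le2|n_1-n_2|/k$. It follows that $\sqrt Q$ extends continuously from the regular values to all $\alpha>0$, and that $\|\bar\vartheta\|$ converges to this extension.

The potential in \eqref{eq:Q} is continuous and tends to $-\infty$ as $r\to1$, so it has a maximizer. Its first term $K(r)=(r+\ln(1-r))/2$ is strictly decreasing. Let $r_1,r_2$ be maximizers for $\alpha_1<\alpha_2$. Dividing the two optimality inequalities by $\alpha_1$ and $\alpha_2$ and adding gives
\[
(\alpha_1^{-1}-\alpha_2^{-1})\big(K(r_1)-K(r_2)\big)\ge0,
\]
so $r_1\le r_2$. Squeezing between regular values shows that every maximizer equals the continuous extension of $Q$.

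Finally, the Pinsker and Cauchy--Schwarz inequalities give $\ln2-H(r)\ge\frac r2(\EE[yS])^2$, where $\EE[yS]>0$. Since $K(r)=O(r^2)$ near zero, $Q>0$.

\emph{Step 3: Transfer to Assumption~\ref{asm:data}.}
Under $\PP_0$, put $R=\|\vartheta\|$ and $w^\circ=\vartheta/R$. By Steps 1 and 2, every uniformly bounded randomized function $a$ of the training set satisfies
\begin{equation}\label{eq:transfer}
\ip{a}{w^\circ-\sqrt Q\,e}\to0\quad\text{under }\PP_0.
\end{equation}
Under the true law $\PP$, put $\beta_d=b\|w_{\star,1:k}\|$. This variable is independent of $w^\circ$, and $\EE(\beta_d-\beta)^2=O(1/d)$. In both models $w^\circ$ is uniform, and the $x_i$ are standard Gaussian and independent of it. With $T=\ip{w^\circ}{x}$, a label is the sign of
\[
\beta_dT+\sqrt{1-\beta_d^2}\,N+\zeta\quad\text{under }\PP,\qquad
\beta RT+\sqrt{1-\beta^2}\,N+\zeta\quad\text{under }\PP_0.
\]
Add to $\PP_0$ an independent copy of $\beta_d$. Add to $\PP$ an independent $R$, with the law of $\|\vartheta\|$ conditioned on $|R-1|\le k^{-1/2}$. The conditioning event has probability bounded below, so it contributes $O(1)$ to the relative entropy.

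We next bound the contribution of one label by data processing. In the latent model $\beta_d,\beta\le b<1$. Comparing the two Gaussian terms gives the bound
\[
C\big((\beta_d-\beta)^2+(R-1)^2\big)(1+T^2).
\]
In the well-specified model $\beta_d=\beta=1$. The contribution is then at most the divergence between the laws of $\zeta$ and $\zeta/R$, which is $O((R-1)^2)$ for all three links.

Each label thus contributes $O(1/d)$ on average. By the chain rule, the joint laws of $(R,\beta_d,w^\circ)$ and the training set satisfy $\KL(\PP\|\PP_0)=O(1)$. For every event $A$,
\[
\PP(A)\ln\frac1{\PP_0(A)}\le\KL(\PP\|\PP_0)+\ln2,
\]
so \eqref{eq:transfer} also holds under $\PP$. Take $a=(w^\circ)'-\sqrt Q\,e$, with $(w^\circ)'$ drawn from the true posterior.
\end{proof}

We record a consequence for the coordinates. Put $B_j=\one\{j\le k\}$, let $G_j=\sqrt k\,e_j$ for $j\le k$ and $G_j=0$ otherwise, and set
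\[
N_j=\frac{\sqrt d\,w_{\star j}-\sqrt Q\,G_j}{\sqrt{1-B_jQ}}.
\]
Define $N_j'$ in the same way from $\ws'$. Since $e$ is an equivariant function of the data, the law of $(e,\ws,\ws')$ is invariant under rotations of the first $k$ and of the last $d-k$ coordinates. Lemma~\ref{lem:post} gives $\ip e{w^\circ}\to\sqrt Q$ and $\ip{w^\circ}{(w^\circ)'}\to Q$. In the last $d-k$ coordinates, $\ws$ and $\ws'$ have independent uniform directions. Applying Lemma~\ref{lem:coord} to each block, we get
\begin{equation}\label{eq:lln}
\frac1d\sum_{j\le d}\psi(B_j,G_j,N_j,N_j')\to\EE\,\psi(B,BG,N,N').
\end{equation}
Here $N'$ is a further independent standard Gaussian, and $\psi$ is any function of polynomial growth whose restriction to each block is almost everywhere continuous.

\subsection{Hidden directions do not affect a classifier}\label{app:hidden}

Put $v=b\,w_{\star,1:k}$. The test sample can be written as $x\sim\cN(0,I_k)$ and $S=\ip vx+\sqrt{1-\|v\|^2}\,N_0$, with $N_0$ an independent standard Gaussian. By Lemma~\ref{lem:post}, $v-\rho e$ is hidden. The next lemma adapts the second-moment method for Gaussian mixtures from detection theory \citep{ingster}.

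\begin{lemma}[Reduction to visible coordinates]\label{lem:hidden}
Let the classifier $\hat y$ and the $k\times m$ matrix $M$ be $\cD$-measurable, with $m$ fixed and $M^\top M=I_m$. Suppose that
\[
F_d(\cdot)=\PP\big[\hat y(x)=+1\mid M^\top x=\cdot\,\big]
\]
converges weakly in $L^2(\cN(0,I_m))$ to $F$. Let $\Delta\in\RR^k$ be random, with $(\cD,\ws,\Delta)$ independent of $(x,N_0)$. Suppose that $v-Mc$ and $\Delta-Mu$ are hidden, for fixed $c,u\in\RR^m$ with $\|c\|<1$. Then, for every bounded Borel $\psi$,
\[
\EE\big[\one\{\hat y(x+\Delta)=+1\}\,\psi(M^\top x,S)\big]\to\EE\big[F(X+u)\,\psi(X,S)\big].
\]
On the right, $X$ and $S$ are jointly Gaussian, each standard, with $\EE[XS]=c$.
\end{lemma}

\begin{proof}
Since $M^\top v\to c$ and $\|c\|<1$, the law of $(M^\top x,S)$ converges in total variation to that of $(X,S)$. Trigonometric polynomials are dense in $L^1$ of the limit law. So it is enough to take $\psi(X,S)=\exp(i\ip{\mu}{X}+i\tau S)$.

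For a complex vector $a$, put $L_a(x)=\exp(a\cdot x-a\cdot a/2)$, where the dot product is bilinear. Then
\[
\EE_x\big[L_a\overline{L_{a'}}\big]=\exp(a\cdot\overline{a'}).
\]
Take $a=\Delta+i(M\mu+\tau v)$. Integrating over $N_0$ and substituting $x-\Delta$ for $x$ gives
\begin{equation}\label{eq:cm}
\EE_{x,N_0}\big[\one\{\hat y(x+\Delta)=+1\}\,\psi(M^\top x,S)\big]=\chi_d\,\EE_x\big[\one\{\hat y(x)=+1\}L_a(x)\big],
\end{equation}
where $\chi_d=\exp\big(-\frac12\|\mu\|^2-\tau\ip{\mu}{M^\top v}-\frac12\tau^2\big)$. This factor is bounded and converges to $\chi=\EE\psi(X,S)$.

Put $a_1=u+i(\mu+\tau c)$ and $a_0=Ma_1$. The real and imaginary parts of $a-a_0$ are hidden. Hence $a\cdot\overline{a'}$ and $a\cdot\overline{a_0}$ both converge to $\|a_1\|^2$. All these vectors are uniformly bounded, so
\[
\EE\big|\EE[L_a(x)\mid\cD,x]-L_{a_0}(x)\big|^2
=\EE\big[e^{a\cdot\overline{a'}}-2\operatorname{Re}e^{a\cdot\overline{a_0}}+e^{\|a_1\|^2}\big]\to0.
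\]
Since $\hat y$ is $\cD$-measurable, we may replace $L_a(x)$ by $L_{a_0}(x)=L_{a_1}(M^\top x)$ in the expectation of \eqref{eq:cm}. That expectation is therefore
\[
\chi\,\EE[F_d(X)L_{a_1}(X)]+o(1)\to\chi\,\EE[F(X)L_{a_1}(X)].
\]
The same substitution in $\RR^m$ identifies this limit with $\EE[F(X+u)\psi(X,S)]$.
\end{proof}

\subsection{Proof of the optimal error formula}\label{app:main}

We will need the solution of a one-dimensional problem.

\begin{lemma}[Half-lines are optimal]\label{lem:line}
Let $(U,y,a)$ be random, with $y\in\{\pm1\}$ and $0\le a\le\bar a$ for a constant $\bar a$. Suppose that $\PP[y=+1\mid U]$ is at least $1/2$ on $\{U>0\}$ and at most $1/2$ on $\{U<0\}$. For a Borel set $A\subset\RR$, let
\[
\mathrm{err}(A)=\PP\big[y=+1,\ [U-a,U+\bar a]\not\subset A\big]+\PP\big[y=-1,\ [U-\bar a,U+a]\cap A\ne\emptyset\big].
\]
Then $\mathrm{err}(A)\ge\inf_t\PP[y(U-t)<a]$.
\end{lemma}

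\begin{proof}
We claim that if $c\in A$ and $c\ge0$, then adding $[c,\infty)$ to $A$ does not increase the error. Let $D=(c+\bar a,\infty)\setminus A$. No positive sample becomes an error. If a negative sample becomes an error, its interval misses $A$, hence misses $c$, and meets $[c,\infty)$. So it has $U\in D$. Every positive sample with $U\in D$ was an error and no longer is one. Since $D\subset(0,\infty)$, the gain is at least the loss. This proves the claim. In the same way, if $c\notin A$ and $c\le0$, then removing $(-\infty,c]$ does not increase the error.

By symmetry assume $0\in A$, and add $[0,\infty)$ to $A$. If now $A=\RR$, the error is $\PP[y=-1]$, which is the limit of $\PP[y(U-t)<a]$ as $t\to-\infty$. Otherwise let $t=\sup(\RR\setminus A)\le0$, and choose $c_j\notin A$ with $c_j\uparrow t$. Removing $(-\infty,c_j]$ shows that
\[
\mathrm{err}(A)\ge\PP[y=+1,\ U-a\le c_j]+\PP[y=-1,\ U+a>t].
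\]
Let $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The support function of $C_f$ is $\sigma(a,\kappa)=\varepsilon\|\ip a{V_f}+\kappa W\|_\qs$.

\emph{Step 1: Upper bounds.}
Fix $(f,F)$. Let $M_f$ be the $k\times m$ matrix with entries $f_l(G_j)/\sqrt k$. Consider the rule that draws $T$ uniformly in $[0,1]$ and predicts $+1$ when $F(M_f^\top x)>T$. Averaged over $T$, its error is \eqref{eq:E} with $X$ replaced by $M_f^\top x$ and $C_f$ replaced by
\[
C_{f,d}=\big\{(bM_f^\top\delta_{1:k},\ip{\ws}{\delta}):|\delta|_q\le\varepsilon\big\}.
\]
By \eqref{eq:lln}, $M_f^\top M_f\to I_m$ and $M_f^\top v\to\rho\,\EE[Gf(G)]$. So the conditional law of $(M_f^\top x,S)$ converges in total variation. Also, the support function $\varepsilon|b(M_fa,0)+\kappa\ws|_\qs$ of $C_{f,d}$ converges to $\sigma$, so $C_{f,d}\to C_f$ in Hausdorff distance.

Pass to subsequences along which these limits hold almost surely. The function $F$ is continuous and $I(yS)$ is closed. Hence, for each $(X,S,y)$, the upper limit of the maximum over $C_{f,d}$ is at most the maximum over $C_f$. Fatou's lemma gives $\limsup\EE\,\Erob\le\cE(f,F)$, which is the upper bound in (a).

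The rule $\sign(\ip ex-t)$ is equivariant. By \eqref{eq:lln} and Theorem~\ref{thm:linear}, its error tends to $\cR(t)$. This is the upper bound in (b).

\emph{Step 2: A family of attack profiles.}
Fix $\lambda\in(0,1)$. Partition $\RR$ into $m$ intervals of positive length. Let $J\in\{1,\dots,m\}$ be the index of the interval containing $G$, and put $\tilde G=\EE[G\mid J]$. Choose the partition so fine that
\[
\|G-\tilde G\|_{\max(2,\qs)}<(1-\lambda)\sqrt{2(1-Q)/\pi}.
\]
Let $f$ consist of the normalized indicators of the intervals. Let $f^+$ be $f$ followed by $(G-\tilde G)/\|G-\tilde G\|_2$. Both are feature maps, and the span of $f^+$ contains $G$.

Call $g$ a \emph{profile} if it is a bounded function of $(B,BJ,N)$, continuous in $N$, with $\|g\|_q<\varepsilon$. We claim that
\begin{equation}\label{eq:incl}
\lambda C_f\subset C^0:=\big\{(\EE[gV_f],\EE[gW]):g\text{ is a profile}\big\}.
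\end{equation}
The set $C^0$ is convex. By duality and density, its support function $\sigma^0$ is $\sigma$ with $W$ replaced by $\EE[W\mid B,BJ,N]=W-B\sqrt Q(G-\tilde G)$. Thus $|\sigma-\sigma^0|\le\varepsilon|\kappa|\|G-\tilde G\|_\qs$. Testing against $\sign N$ gives
\[
\sigma(a,\kappa)\ge\varepsilon|\kappa|\sqrt{2(1-Q)/\pi}.
\]
Also $\sigma^0(a,0)=\sigma(a,0)>0$ for $a\ne0$. Hence $\sigma^0>\lambda\sigma$ away from the origin. So $\lambda C_f$ lies in the interior of the closure of $C^0$, which by convexity is the interior of $C^0$. This proves \eqref{eq:incl}.

\emph{Step 3: Attacks in dimension $d$.}
Given $(u,s)\in C_f$, take a profile $g$ that realizes $\lambda(u,s)$. Let $g_j$ be its value at $(B_j,G_j,N_j)$, and put
\[
\delta_j=\frac{g_j+t_d\sign(w_{\star j})}{\sqrt d},
\]
with $t_d$ chosen so that $\ip{\ws}{\delta}=\lambda s$ exactly. By \eqref{eq:lln} and $|\ws|_1\to\sqrt{2/\pi}$, we have $t_d\to0$. With probability tending to one, $|t_d|\le1$ and $|\delta|_q\le\varepsilon$. On the complementary event, reset $\delta=0$. Since $I(yS)$ is an interval containing $0$, the attack $y\delta$ is $h$-consistent whenever $s\in I(yS)$.

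Put $\Delta=b\delta_{1:k}$, which is uniformly bounded. Let $M=M_{f^+}(M_{f^+}^\top M_{f^+})^{-1/2}$, using any fixed orthonormal frame on the event, of vanishing probability, that the inverse does not exist. Then $\|M-M_{f^+}\|_F\to0$. We check the hypotheses of Lemma~\ref{lem:hidden}.

Let $c=\rho\,\EE[Gf^+(G)]$. Then $\|c\|=\rho<1$ and $M_{f^+}c=\rho e$, so $v-Mc$ is hidden.

Let $\bar g(G)=\EE[g\mid B=1,G]$. This function depends only on $J$, so it lies in the span of $f$. By \eqref{eq:lln},
\[
M^\top\Delta\to b\sqrt\omega\,\EE[\bar g(G)f^+(G)]=(\lambda u,0),\qquad
\ip{\Delta}{\Delta'}\to b^2\omega\,\EE[\bar g(G)^2]=\|\lambda u\|^2.
\]
Expanding the inner product shows that $\Delta-M(\lambda u,0)$ is hidden.

\emph{Step 4: Passing to the limit.}
Take any sequence of rules, and let $E_\infty=\liminf\EE\,\Erob$. Pass to a subsequence that attains this lower limit and along which $F_d$ converges weakly to a Borel function $F:\RR^{m+1}\to[0,1]$.

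Choose a sequence $(u_l,s_l)_{l\ge1}$ in $C_f$ that starts with the origin and contains a dense subset of each slice of $C_f$ with rational $s$. For every interval $I$ containing $0$, its points with $s_l\in I$ are dense in $\{(u,s)\in C_f:s\in I\}$. To see this, shrink $(u,s)$ slightly toward the origin so that $s$ becomes rational.

Fix $L$, and let $\delta^{(l)}$ be the attack built from $(u_l,s_l)$ in Step 3. Among the indices $l\le L$ with $s_l\in I(yS)$, let the adversary pick the first that maximizes $\ell_y\big(F(M^\top x+y(\lambda u_l,0))\big)$, and play $y\delta^{(l)}$. This choice is a fixed Borel function of $(M^\top x,S,y)$, and the conditional law of $y$ depends only on $S$. We can therefore apply Lemma~\ref{lem:hidden} separately for each index and each label. Summing, and then letting $L\to\infty$, gives
\begin{equation}\label{eq:lower}
E_\infty\ge\EE\,\Psi(X^+,S,y),\qquad
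\Psi(\cdot,S,y)=\sup_{l:\,s_l\in I(yS)}\ell_y\big(F(\cdot+y(\lambda u_l,0))\big).
\end{equation}
Here $X^+=(X,X_{m+1})$ is standard Gaussian with $\EE[X^+S]=c$. In particular $(X,S,y)$ has the law used in $\cE(f,\cdot)$.

\emph{Step 5: Smoothing.}
Let $(Z,Z_{m+1})$ be an independent standard Gaussian vector in $\RR^{m+1}$. Define
\[
X^\flat=\big(\lambda X+\sqrt{1-\lambda^2}\,Z,\ Z_{m+1}\big),\qquad
F^\flat(a)=\EE\,F\big(\lambda a+\sqrt{1-\lambda^2}\,Z,\ Z_{m+1}\big).
\]
The function $F^\flat:\RR^m\to[0,1]$ is continuous. So the maximum in $\cE(f,F^\flat)$ equals the supremum over the points $(u_l,s_l)$ with $s_l\in I(yS)$. Moving this supremum inside the expectation over $(Z,Z_{m+1})$ gives
\[
\cE(f,F^\flat)\le\EE\,\Psi(X^\flat,S,y).
\]
Both $X^+$ and $X^\flat$ are standard Gaussian. Their covariances with $S$ are $c$ and $c^\flat=(\lambda c_{1:m},0)$. These have norm at most $\rho<1$, and
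\[
\|c-c^\flat\|\le(1-\lambda)+\|G-\tilde G\|_2\le2(1-\lambda).
\]
The conditional laws of $S$ are $\cN(\ip c\cdot,1-\|c\|^2)$ and $\cN(\ip{c^\flat}\cdot,1-\|c^\flat\|^2)$. By Pinsker's inequality, the laws of $(X^+,S,y)$ and $(X^\flat,S,y)$ are within $C_\rho(1-\lambda)$ in total variation, where $C_\rho$ depends only on $\rho$ and not on $m$. With \eqref{eq:lower}, this yields
\begin{equation}\label{eq:final}
E_\infty\ge\cE(f,F^\flat)-C_\rho(1-\lambda).
\end{equation}
The first term on the right is at least $\Eopt$. Letting $\lambda\to1$ proves (a).

\emph{Step 6: Equivariant rules.}
Let $O$ be a Haar orthogonal $k\times k$ matrix, independent of everything else, and let $\tilde O=O\oplus I_{d-k}$. The model is invariant under $\tilde O$. So the expected error of an equivariant rule is unchanged if the constraint $|\delta|_q\le\varepsilon$ is replaced by $|\tilde O^\top\delta|_q\le\varepsilon$. We work with this rotated constraint. The matrix $O$ is not part of $\cD$.

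We repeat Steps 2--5 with $f=f^+=\mathrm{id}$, $M=e$ and $c=\rho$, and with no extra coordinate. Profiles are now bounded continuous functions of $(B,BG,N)$ with $\|g\|_q<\varepsilon$. Then $\sigma^0=\sigma$, so \eqref{eq:incl} holds. Build the attack of Step 3 from $(O^\top e,\tilde O^\top\ws)$, and multiply it by $\tilde O$. It satisfies the rotated constraint. The rotated pair has the law of $(e,\ws)$, so the score shift is as before and $\ip e\Delta\to\lambda u$.

It remains to check that $r=\Delta-\lambda u\,e$ is hidden. We split $r$ into three orthogonal parts, and show that each has vanishing inner product with $r'$.
\begin{itemize}
\item The part along $e$ tends to zero.
\item The part along $w^\circ-\ip{w^\circ}{e}e$ is a multiple of this vector by a coefficient bounded in probability, since the vector's norm tends to $\sqrt{1-Q}>0$. The vector is hidden by Lemma~\ref{lem:post}.
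\item Let $O_1$ be an orthogonal matrix that fixes $e$ and $w^\circ$. Replacing $O$ by $O_1O$ replaces $\Delta$ by $O_1\Delta$. So, given $(\cD,\ws,r')$, the remaining part is a bounded, rotation-invariant vector in a space of dimension at least $k-2$. Its inner product with $r'$ has second moment $O(1/k)$.
\end{itemize}
Thus \eqref{eq:final} holds with $f=\mathrm{id}$, and $E_\infty\ge\inf_F\cE(\mathrm{id},F)$.

\emph{Step 7: The one-dimensional problem.}
The duality in \eqref{eq:primal}, applied to $C_{\mathrm{id}}$, gives
\[
\cA(\eta)=\max\{u:(u,s)\in C_{\mathrm{id}},\ -\bar h\le s\le\eta\}.
\]
The unconstrained maximum of $u$ is attained by $g\propto B\sign(G)|G|^{\qs-1}$, for which $s\ge0$. By convexity, the maximum $\bar a=\cA(\bar h)$ is also attained at a point with $s\ge0$. Since $C_{\mathrm{id}}$ is symmetric, the shifts $u$ allowed in \eqref{eq:E} form the interval $[-a,\bar a]$, where $a=\cA(h(yS))\le\bar a$.

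In the notation of Lemma~\ref{lem:line}, with $U=X$, it follows that
\[
\cE(\mathrm{id},F)=\int_0^1\mathrm{err}(\{F>T\})\,dT.
\]
The lemma applies because $y$ is the sign of $\rho X$ plus independent symmetric noise. Hence $\cE(\mathrm{id},F)\ge\inf_t\cR(t)$, which proves (b).

\emph{Step 8: Euclidean attacks.}
Given any rule, draw a Haar matrix $O$, train on $(Ox_i,y_i)_{i\le n}$, and evaluate the resulting classifier at $Ox$. The new rule is equivariant. For $q=2$ it has the same expected error, because the model and the ball are both invariant. So the infima in (a) and (b) agree for every $d$. Finally, $\|V_{\mathrm{id}}-\kappa W\|_2^2=b^2-2\kappa\rho+\kappa^2$, and minimizing in \eqref{eq:A} gives the formula in (c).
\end{proof}

\subsection{Proofs of the consequences}\label{app:conseq}

\begin{proof}[Proof of Corollary~\ref{cor:offset}]
Put $a=\cA(0)=\varepsilon_q\sqrt{1-Q}$ and $\chi=\rho/\sqrt{1-\rho^2}$. On the event $y=+1$, the field $U$ has density $p_+(u)=\phi(u)\Phi(\chi u)$. Hence
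\begin{equation}\label{eq:Rint}
\cR(t)=\int_{-\infty}^{a+t}p_+(u)\,du+\int_{-\infty}^{a-t}p_+(u)\,du.
\end{equation}
This function is even, and $\cR'(t)$ has the sign of $D(t)=\ln p_+(a+t)-\ln p_+(a-t)$. With $\Lambda=\phi/\Phi$, we have $D(0)=0$ and
\[
D'(t)=-2a+\chi\big[\Lambda(\chi(a+t))+\Lambda(\chi(a-t))\big].
\]
The inverse Mills ratio $\Lambda$ is strictly convex \citep{sampford} and tends to $\infty$ at $-\infty$. So $D'$ increases strictly to $\infty$ on $[0,\infty)$. If $D'(0)\ge0$, which is \eqref{eq:transition}, then $D>0$ on $(0,\infty)$. Otherwise $D$ changes sign exactly once there, from negative to positive. This identifies the minimizers.

Now let $q=2$. By \eqref{eq:primal}, a unit vector $\hat\theta$ with $\varrho=\ip{\hat\theta}{\ws}$ has error
\[
2\,\PP\Big[S>0,\ \frac{\varrho}{\sqrt{1-\varrho^2}}S+N<\varepsilon\Big],
\]
which is continuous and decreasing in $\varrho$. Lemma~\ref{lem:post} gives $\varrho\le\sqrt Q+o(1)$ in probability, for every rule. The zero vector gives a constant classifier, with error $1/2$. Therefore $\liminf\EE\,\Erob\ge\min(\cR(0),1/2)$. When \eqref{eq:transition} fails, $\cR$ decreases strictly on $[0,t^\star]$ and then increases strictly to $1/2$. So this bound exceeds $\cR(t^\star)=\Eopt$.
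\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:floor}]
Write $yU=\rho|S|+\sqrt{1-\rho^2}\,N$, where $|S|$, $y$ and $N$ are independent. By \eqref{eq:Aclosed}, $\cA(s)\ge\rho s$ for $0\le s\le\varepsilon_q$. Hence, for every $t$,
\[
\cR(t)\ge\PP\big[|S|\le\varepsilon_q\big]\;\PP\big[\sqrt{1-\rho^2}\,N<yt\big]=\Phi(\varepsilon_q)-\tfrac12 .
\]
For the noiseless link, $H$ is continuous, positive on $[0,1)$, and tends to $0$ at $1$. So \eqref{eq:Q} gives $Q\to1$ as $\alpha\to\infty$. Then $yU-\cA(|S|)\to(|S|-\varepsilon_q)_+$, and $\cR(t)\to\Phi(\varepsilon_q+t)-\frac12$ for each fixed $t>0$. Letting $t\downarrow0$ gives the limit of $\Eeq$. For $h\equiv0$ we have $\cA(0)\to0$ and $yU\to|S|$, so $\cR(0)\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
By Corollary~\ref{cor:offset}, $\cR$ has a finite minimizer $t$. Let $P(u)=u^3-3u$. Use the offset $t$ and weights $\hat\theta_j\propto G_j+\tau P(G_j)$. By \eqref{eq:lln}, Theorem~\ref{thm:linear} applies with
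\[
V=\frac{G+\tau P(G)}{\sqrt{1+6\tau^2}},\qquad\varrho=\rho+O(\tau^2).
\]
Put $\varsigma=\sqrt{1-Q}$ and write $G-\rho W=\varsigma Z$. Then $Z$ is standard Gaussian, and its correlation with $G$ is $\varsigma$. Taking $\kappa=\rho/\sqrt{1+6\tau^2}$ in \eqref{eq:A} bounds the attack term by
\[
a_\tau=\varepsilon\|\varsigma Z+\tau P(G)\|_\qs,
\]
with equality at $\tau=0$. We have $\EE[P(G)\mid Z]=\varsigma^3P(Z)$ and $\EE|Z|^{\qs+2}=(\qs+1)\EE|Z|^\qs$. Therefore
\[
\frac{d}{d\tau}\,\EE|\varsigma Z+\tau P(G)|^\qs\Big|_{\tau=0}=\qs(\qs-2)\,\varsigma^{\qs+2}\,\EE|Z|^\qs\ne0 .
\]
Differentiation under the expectation is also valid for $\qs=1$, because $Z\ne0$ almost surely. So $a_\tau$ decreases to first order for one sign of $\tau$, while the correlation changes only to second order. The expression \eqref{eq:Rint} is continuously differentiable in $a$ and in the correlation, with a positive derivative in $a$. For small $\tau$ of that sign, the limiting error is strictly below $\Eeq$. Theorem~\ref{thm:main}(a) completes the proof.
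\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
Increasing $p$, or passing to the well-specified model, replaces $(k,\nu)$ by $(k_1,\nu_1)$ with $k_1\ge k$ and $\nu_1\le\nu$. From $z_{1:k_1}+\sqrt{\nu_1}\,\xi$, a rule can simulate the smaller model. It keeps the first $k$ coordinates, adds independent $\cN(0,\nu-\nu_1)$ noise to each, rescales, and appends pure-noise features.

Given a rule for the smaller model, simulate its training set in this way. Draw the extra noise for the test sample once, and build it into the output classifier. The adversary then sees this noise, just as it sees the feature noise in Definition~\ref{def:errors}. An attack on $z$ moves the simulated features exactly as in the smaller model. The two rules therefore have the same expected error.
\end{proof}

\end{document}
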